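# A Short Proof of the Error Bounds for Multilevel Stochastic Approximation of Value-at-Risk and Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the mean squared error bounds of Crépey, Frikha and Louzi for the multilevel stochastic approximation (MLSA) of the value-at-risk (VaR) and expected shortfall (ES) of a nested loss. Like them, we assume square integrable cash flows, regular densities that are positive at the quantile, a first-order bias, exponentially integrable initial values, one of three conditions on the inner noise, and a large enough first step when the steps decay as $1/n$. The proof uses one explicit Lyapunov function and three applications of one scalar inequality. It also removes an assumption and three remainder terms from the published theorem. One remainder is left in each bound. It cannot be dropped in general, but it is absorbed under the VaR-focused parametrization and, for steps in $1/n$, under the ES-focused one.

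**Keywords.** value-at-risk; expected shortfall; stochastic approximation; multilevel Monte Carlo; Lyapunov function

**MSC.** 65C05; 62L20; 91G60

## 1 Introduction

The future loss of a derivatives portfolio is a conditional expectation $X=\mathbb E[\psi(Y,Z)\,|\,Y]$, which often has no closed form. Its VaR $\xi_\star$ and ES $\chi_\star$ must then be estimated from inner Monte Carlo averages. Rockafellar and Uryasev [12] characterize $(\xi_\star,\chi_\star)$ by a convex program, which Bardou et al. [1] solve by stochastic approximation (SA). Barrera et al. [2] treat the nested case. Building on Giles [9] and Frikha [8], Crépey et al. [5] accelerate the nested scheme with a multilevel construction. Central limit theorems and an adaptive variant follow in Crépey et al. [6, 7].

With bias parameters $h_\ell$, iteration numbers $N_\ell$, steps $\gamma_n$ and a rate $\varphi$ set by the inner noise, Louzi's poster [11, Theorem 2] summarizes the main result as

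$$\mathbb E[(\xi^L_{\rm ML}-\xi_\star)^2]\le C\Big(h_L^2+\sum_{\ell=0}^L\gamma_{N_\ell}\varphi(h_\ell)\Big),\tag{1.1}$$

$$\mathbb E[(\chi^L_{\rm ML}-\chi_\star)^2]\le C\Big(h_L^2+\sum_{\ell=0}^L\frac{h_\ell}{N_\ell}\Big).\tag{1.2}$$

The complete statement is [5, Theorem 4.6]. It includes regularity assumptions and remainder terms that the poster leaves out, and Section 5 shows that (1.1) and (1.2) are false if read without restriction. We therefore prove the complete statement, in a sharper form and for all iteration numbers (Theorem 4.4). We then deduce (1.1) and (1.2) exactly as displayed under explicit conditions on the $N_\ell$. These conditions hold for the respective parametrizations of [11], with steps in $1/n$ for the ES, as in [5].

The only earlier proof we know is that of [5], whose result is quoted in [7]. It bounds moments through a two-parameter family of Lyapunov functions built from the objective. It then linearizes the recursions, unrolls them into weighted sums of drift and martingale terms, and compares these sums between consecutive bias parameters. Three observations shorten the argument.

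1. The drift of the VaR recursion dominates a hyperbolic tangent. Hence $\sinh^4$ is a Lyapunov function, and one Taylor expansion gives the fourth moment, with no preliminary second moment bound.
2. The mean squared difference between the fine and coarse VaR errors satisfies a one-step inequality of the same form. Nothing needs to be unrolled.
3. The ES iterate is an i.i.d. average, up to an error small enough to be summed over the levels by the triangle inequality. The ES bound needs no comparison of fine and coarse VaR iterates.

Several ingredients are borrowed. Lyapunov functions that are polynomial near the target and exponential far from it appear in Costa and Gadat [4], in [5] and in Zhang et al. [13]. Ours is a convenient variant. The scalar inequality is a form of Chung's lemma [3]. The conditional Chebyshev argument for Heaviside functions is used by Giles and Haji-Ali [10]. The splitting of the ES iterate goes back to [1] and also serves in [5]. Everything we use from these works is proved below.

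Section 2 fixes the notation. Sections 3 and 4 state the nested and multilevel results. Section 5 gives the counterexamples. Appendices A–C contain the proof of the main theorem.

## 2 Stochastic Approximation Approach

Let $Y$ and $Z$ be independent, with $\psi(Y,Z)\in L^2(\mathbb P)$. For $h=1/K\in\mathcal H:=\{1,\frac12,\frac13,\dots\}$, set

$$X_0=X=\mathbb E[\psi(Y,Z)\,|\,Y],\qquad X_h=\frac1K\sum_{k=1}^K\psi(Y,Z^{(k)}),$$

where the $Z^{(k)}$ are i.i.d. copies of $Z$, independent of $Y$. With $\zeta=\psi(Y,Z)-X$ and $\sigma^2=\mathbb E[\zeta^2\,|\,Y]$, conditional independence gives

$$\mathbb E[(X_h-X)^2\,|\,Y]=h\sigma^2.\tag{2.1}$$

Fix $\alpha\in(0,1)$ and define

$$g(\xi,x)=\xi+\frac{(x-\xi)^+}{1-\alpha},\qquad H(\xi,x)=1-\frac{\mathbf 1_{x>\xi}}{1-\alpha},\qquad V_h(\xi)=\mathbb E[g(\xi,X_h)].$$

The function $g$ is Lipschitz, and $|H|\le k_\alpha:=1\vee\frac{\alpha}{1-\alpha}$. If $X_h$ has distribution function $F_h$ and a continuous density $f_h$, then

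$$V_h'(\xi)=\mathbb E[H(\xi,X_h)]=\frac{F_h(\xi)-\alpha}{1-\alpha},\qquad V_h''=\frac{f_h}{1-\alpha}.$$

Thus the VaR $\xi^h_\star=\min\{\xi:F_h(\xi)=\alpha\}$ minimizes $V_h$, and the ES is $\chi^h_\star=V_h(\xi^h_\star)$. The target is $(\xi_\star,\chi_\star)=(\xi_\star^0,\chi_\star^0)$.

For $\gamma_1>0$ and $\beta\in(0,1]$, the steps and their averages are

$$\gamma_n=\gamma_1n^{-\beta},\qquad\bar\gamma_n=\frac1n\sum_{k=1}^n\gamma_k,\qquad n\ge1.$$

We put $\gamma_0=\gamma_1$, so that $\gamma_{n-1}\le2\gamma_n$ for all $n\ge1$. We write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. Constants $C$ may change from line to line, but never depend on $h$, $n$, the level $\ell$, the number of levels $L$, the iteration numbers or the accuracy $\varepsilon$.

## 3 Nested Stochastic Approximation

For $h\in\mathcal H$, let $(X_h^{(n)})_{n\ge1}$ be i.i.d. copies of $X_h$. The nested scheme is

$$\xi^h_n=\xi^h_{n-1}-\gamma_nH(\xi^h_{n-1},X_h^{(n)}),\qquad\chi^h_n=\chi^h_{n-1}-\frac1n\big(\chi^h_{n-1}-g(\xi^h_{n-1},X_h^{(n)})\big).\tag{3.1}$$

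The initial values of all the runs under consideration generate a $\sigma$-field $\mathcal F_0$, assumed independent of the samples. Adding the samples of the first $n$ iterations gives $\mathcal F_n$.

**Assumption 3.1.**

(i) The $X_h$, $h\in\mathcal H\cup\{0\}$, have uniformly bounded and uniformly Lipschitz densities $f_h$, and $\inf_{h\in\mathcal H}f_h(\xi^h_\star)>0$.

(ii) For $h\in\mathcal H$, we have $|F_h(\xi_\star)-\alpha|+\big|\int_{\xi_\star}^\infty(F_h-F_0)\big|\le Ch$. Equivalently,
$$|V_h'(\xi_\star)|+|V_h(\xi_\star)-\chi_\star|\le Ch.$$

(iii) For some $\theta>0$, all initial values satisfy $\mathbb E[\exp(4\theta|\xi^h_0|)]\le C$.

(iv) If $\beta=1$, then $\lambda\gamma_1>1$, where

$$v_h=V_h''(\xi^h_\star),\qquad\Lambda_h=[V_h'']_{\rm Lip},\qquad\lambda=\inf_{h\in\mathcal H}\Big(v_h\wedge\frac{\theta v_h^2}{\Lambda_h}\Big).$$

By (i), $\lambda>0$ whatever the value of $\beta$. Remark 4.5 compares these hypotheses with those of [5].

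**Proposition 3.2.** *Let Assumption 3.1 hold, and set $e_n^h=\xi^h_n-\xi^h_\star$. For all $h\in\mathcal H$:*

(i) $|\xi^h_\star-\xi_\star|+|\chi^h_\star-\chi_\star|\le Ch$;

(ii) $\mathbb E[(e^h_n)^4]\le C\gamma_n^2$ *for $n\ge0$;*

(iii) $\big\|\mathbb E[e^h_n\,|\,\mathcal F_0]\big\|_2\le C\gamma_n$ *for $n\ge0$;*

(iv) $\big\|\chi^h_n-\frac1n\sum_{k=1}^ng(\xi^h_\star,X_h^{(k)})\big\|_2\le C\bar\gamma_n$ *for $n\ge1$.*

The proof is in Appendix B.

## 4 Multilevel Stochastic Approximation

Fix $h_0\in\mathcal H$ and an integer $M\ge2$, and let $h_\ell=h_0M^{-\ell}$. Given positive integers $L$ and $N_0,\dots,N_L$, the MLSA estimators are

$$\xi^L_{\rm ML}=\xi^{h_0}_{N_0}+\sum_{\ell=1}^L\big(\xi^{h_\ell}_{N_\ell}-\xi^{h_{\ell-1}}_{N_\ell}\big),\qquad\chi^L_{\rm ML}=\chi^{h_0}_{N_0}+\sum_{\ell=1}^L\big(\chi^{h_\ell}_{N_\ell}-\chi^{h_{\ell-1}}_{N_\ell}\big).$$

Different levels use independent samples. Level $\ell\ge1$ consists of a fine and a coarse run of (3.1), driven by i.i.d. copies of the pair $(X_{h_\ell},X_{h_{\ell-1}})$. Both members of the pair are built from the same $Y$ and the same sequence $(Z^{(k)})$.

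### 4.1 Convergence Analysis

**Assumption 4.1.** One of the following frameworks holds, and $\varphi$ is defined accordingly.

(i) $\mathbb E[|\zeta|^{p_*}]<\infty$ for some $p_*>1$. Then $\varphi(h)=h^{\frac{p_*}{2(1+p_*)}}$.

(ii) $\mathbb E[e^{u\zeta}]\le e^{Cu^2}$ for all $u\in\mathbb R$. Then $\varphi(h)=h^{1/2}(1\vee|\ln h|)^{1/2}$.

(iii) $\sup_{\ell\ge1}\mathbb E[K_\ell\cdot|G_\ell|]<\infty$, where $G_\ell=h_\ell^{-1/2}(X_{h_\ell}-X_{h_{\ell-1}})$ and $K_\ell$ is the Lipschitz constant of the conditional distribution function of $X_{h_{\ell-1}}$ given $G_\ell$. Then $\varphi(h)=h^{1/2}$.

The maximum with $1$ in (ii) keeps $\varphi(1)$ from vanishing. For $h\le\frac12$, it changes $\varphi$ by a bounded factor. In all three cases, on $(0,1]$,

$$\varphi\text{ is nondecreasing},\qquad\varphi(h)/\sqrt h\text{ is nonincreasing},\qquad\sqrt h\le\varphi(h)\le1.\tag{4.1}$$

The first lemma is a version of [5, Proposition 4.2].

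**Lemma 4.2.** *Under Assumptions 3.1(i) and 4.1, for $\ell\ge1$,*
$$\sup_{\xi\in\mathbb R}\mathbb P\big(\mathbf 1_{X_{h_\ell}>\xi}\ne\mathbf 1_{X_{h_{\ell-1}}>\xi}\big)\le C\varphi(h_\ell).$$

**Proposition 4.3.** *Under Assumptions 3.1 and 4.1, the two runs of level $\ell\ge1$ satisfy*
$$\mathbb E\big[(e_n^{h_\ell}-e_n^{h_{\ell-1}})^2\big]\le C\big(\gamma_n\varphi(h_\ell)+\gamma_n^2\big),\qquad n\ge0.$$

These lead to the main result.

**Theorem 4.4.** *Suppose that $\psi(Y,Z)\in L^2(\mathbb P)$ and that Assumptions 3.1 and 4.1 hold. For all positive integers $L$ and $N_0,\dots,N_L$,*

$$\mathbb E[(\xi^L_{\rm ML}-\xi^{h_L}_\star)^2]\le C\bigg(\sum_{\ell=0}^L\gamma_{N_\ell}\varphi(h_\ell)+\Big(\sum_{\ell=0}^L\gamma_{N_\ell}\Big)^2\bigg),\tag{4.2}$$

$$\mathbb E[(\chi^L_{\rm ML}-\chi^{h_L}_\star)^2]\le C\bigg(\sum_{\ell=0}^L\frac{h_\ell}{N_\ell}+\Big(\sum_{\ell=0}^L\bar\gamma_{N_\ell}\Big)^2\bigg).\tag{4.3}$$

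*The global errors $\mathbb E[(\xi^L_{\rm ML}-\xi_\star)^2]$ and $\mathbb E[(\chi^L_{\rm ML}-\chi_\star)^2]$ satisfy the same bounds with $Ch_L^2$ added.*

These three statements are proved in Appendix C.

**Remark 4.5** (Comparison with [5, Theorem 4.6]).

(i) *Conclusions.* We have $\gamma_{N_0}^2\le\gamma_1\gamma_{N_0}$ and $N_0^{-1}+\bar\gamma_{N_0}^2\le CN_0^{-(1\wedge2\beta)}$. So (4.2) and (4.3) imply [5, (4.7) and (4.8)], even after deleting from the latter the terms
$$\sum_{\ell=1}^L\gamma_{N_\ell}^{3/2},\qquad\sum_{\ell=1}^L\frac{\bar\gamma_{N_\ell}}{N_\ell}\varphi(h_\ell),\qquad\sum_{\ell=1}^L\frac1{N_\ell^2}\sum_{k=1}^{N_\ell}\gamma_k^{3/2}.$$

(ii) *Regularity.* The expansion in [5, Assumption 3.2] gives Assumption 3.1(ii). By [5, Assumption 3.5], the densities are uniformly bounded, uniformly Lipschitz and uniformly positive on compact sets. Since $F_h(\xi_\star)\to\alpha$, this forces $\xi^h_\star\to\xi_\star$, and Assumption 3.1(i) follows. The convergence rate of the densities imposed in [5, Assumption 4.4] is not needed. Assumption 4.1(ii) is the unconditional condition of [11], which is weaker than the conditional one of [5].

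(iii) *Initial values.* The moment condition of [5] implies Assumption 3.1(iii) with $\theta=k_\alpha\sup_h\|V_h''\|_\infty$.

(iv) *Steps.* For $\beta=1$, [5] requires $\bar\lambda_2\gamma_1>2$, where
$$\bar\lambda_2=\inf_h\Big(\frac34v_h\wedge\frac{\|V_h''\|_\infty v_h^4}{\Lambda_h^2}\Big).$$
We recall this value from memory of [5, Lemma C.1]; its analogue $\bar\lambda_1$ is displayed in [6, (1.6)]. Only the present comparison depends on it. By (B.1) below, $v_h^2/(2\Lambda_h)\le\sup V_h'\le1$. With $\theta$ as in (iii), this gives $\bar\lambda_2\le2\lambda$, so Assumption 3.1(iv) holds.

**Corollary 4.6.** *In the setting of Theorem 4.4, fix $C_0>0$. The following hold, with $C$ depending on $C_0$.*

(i) *If $\gamma_{N_\ell}\le C_0h_L^{1/2}$ for all $\ell$, then (1.1) holds.*

(ii) *If $N_\ell\bar\gamma_{N_\ell}^2\le C_0h_L$ for all $\ell$, or if $\sum_\ell\bar\gamma_{N_\ell}\le C_0h_L$, then (1.2) holds.*

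*Proof.* By the Cauchy–Schwarz inequality,
$$\Big(\sum_\ell\gamma_{N_\ell}\Big)^2\le\sum_\ell\gamma_{N_\ell}\varphi(h_\ell)\sum_\ell\frac{\gamma_{N_\ell}}{\varphi(h_\ell)},\qquad\Big(\sum_\ell\bar\gamma_{N_\ell}\Big)^2\le\sum_\ell\frac{h_\ell}{N_\ell}\sum_\ell\frac{N_\ell\bar\gamma_{N_\ell}^2}{h_\ell}.$$
Under (i) and the first condition of (ii), respectively, the last factors are at most $C_0\sum_\ell(h_L/h_\ell)^{1/2}\le C$. Under the second condition of (ii), the remainder in (4.3) is at most $C_0^2h_L^2$. ∎

### 4.2 Complexity Analysis

Up to a constant, the cost of MLSA is $\mathrm{Cost}=\sum_{\ell=0}^LN_\ell/h_\ell$. For $\varepsilon\in(0,h_0)$, take $L=\lceil\ln(h_0/\varepsilon)/\ln M\rceil$, so that $h_L\le\varepsilon<Mh_L$. The parametrizations below are those of [5, 11].

**Theorem 4.7.** *Let the assumptions of Theorem 4.4 hold.*

(i) (VaR-focused parametrization) *Set*
$$a_\ell=\big(h_\ell^{-\beta}\varphi(h_\ell)\big)^{\frac1{1+\beta}},\qquad S=\sum_{\ell=0}^La_\ell,\qquad N_\ell=\big\lceil\varepsilon^{-2/\beta}S^{1/\beta}h_\ell a_\ell\big\rceil.$$
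*Then (1.1) holds, its right-hand side is at most $C\varepsilon^2$, and $\mathrm{Cost}\le C\varepsilon^{-2/\beta-1}\varphi(\varepsilon)$.*

(ii) (ES-focused parametrization) *Let $\beta=1$ and $N_\ell=\lceil\varepsilon^{-2}Lh_\ell\rceil$. Then (1.2) holds, its right-hand side is at most $C\varepsilon^2$, and $\mathrm{Cost}\le C\varepsilon^{-2}(1+|\ln\varepsilon|)^2$.*

*Proof.* (i) We have $\gamma_{N_\ell}\varphi(h_\ell)\le\gamma_1\varepsilon^2a_\ell/S$, and these bounds sum to $\gamma_1\varepsilon^2$. In particular, $\gamma_{N_\ell}\le\gamma_1\varepsilon^2h_L^{-1/2}\le Ch_L^{1/2}$, so Corollary 4.6(i) applies. By (4.1),
$$a_\ell^{\frac{1+\beta}\beta}\le\frac{\varphi(h_\ell)}{h_\ell}\le M^{-\frac{L-\ell}2}\,\frac{\varphi(h_L)}{h_L}.$$
Summing a geometric series gives $S^{1+1/\beta}\le C\varphi(\varepsilon)/\varepsilon$. Finally, $\mathrm{Cost}\le\varepsilon^{-2/\beta}S^{1+1/\beta}+C/\varepsilon$.

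(ii) We have $\sum_\ell h_\ell/N_\ell\le2\varepsilon^2$. Since $1+\ln N_\ell\le CL$,
$$\bar\gamma_{N_\ell}\le\gamma_1\frac{1+\ln N_\ell}{N_\ell}\le\frac{C\varepsilon^2}{h_\ell}.$$
Hence $\sum_\ell\bar\gamma_{N_\ell}\le Ch_L$, and Corollary 4.6(ii) applies. Finally, $\mathrm{Cost}\le\varepsilon^{-2}L(L+1)+C/\varepsilon$. ∎

## 5 Gaussian Case Study

This section explains why (1.1) and (1.2) need restrictions. It plays no part in the proof of Theorem 4.4.

Let $\psi(y,z)=y+z$, with $Y$ and $Z$ standard Gaussian. Then $X_h\sim\mathcal N(0,1+h)$, and Assumptions 3.1(i)–(ii) hold. So do all three frameworks of Assumption 4.1, the last because $K_\ell\le(2\pi)^{-1/2}$ and $\mathbb E[G_\ell^2]=M-1$.

Take $\beta=\theta=1$ and $\gamma_1>1/\lambda$. Unless stated otherwise, all initial values are $0$ and $N_\ell=h_L^{-2}$. The levels are independent in each example, so the mean squared error is at least the variance of level $L$. We let $L\to\infty$.

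**The remainder in (4.2) cannot be deleted.** Take $N_L=1$, and start the fine run of level $L$ at $\pm(1+\frac{\gamma_1}{1-\alpha})$ with equal probabilities. One step changes the difference between the two runs by at most $\frac{\gamma_1}{1-\alpha}$. The variance of level $L$ is thus at least $1$, whereas the right-hand side of (1.1) tends to $0$.

**The remainder in (4.3) cannot be deleted.** Take $N_L=2$. The first fine and coarse samples of level $L$ have opposite signs with probability
$$\frac1\pi\arctan\sqrt{\frac{(M-1)h_L}{1+h_L}}.$$
On this event, the two VaR iterates at time $1$ are $a=-\gamma_1$ and $a'=\frac{\gamma_1\alpha}{1-\alpha}$, in some order. The conditional variance of $\chi_2^{h_L}-\chi_2^{h_{L-1}}$ given $\mathcal F_1$ then tends to $\frac14\operatorname{Var}(g(a,Y)-g(a',Y))>0$. So the ES mean squared error is at least of order $h_L^{1/2}$, whereas the right-hand side of (1.2) is $O(h_L)$.

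**Square integrable initial values do not suffice.** Start level $0$ from a Pareto variable with finite variance. As $H$ is bounded, $\xi^L_{\rm ML}$ lies within $CL^2$ of this variable. Its mean squared error is therefore at least a negative power of $L$, whereas the right-hand side of (1.1) is $O(M^{-2L})$.

## 6 Conclusion

Under the assumptions of Theorem 4.4, the analysis of MLSA reduces to three one-step inequalities: for the fourth moment of the VaR error, for its mean, and for the difference between a fine and a coarse run. For $\beta=1$ and a mean squared error of order $\varepsilon^2$, they give back the complexities of [5, 11]. The VaR costs $O(\varepsilon^{-\frac{5p_*+6}{2(1+p_*)}})$, $O(\varepsilon^{-5/2}|\ln\varepsilon|^{1/2})$ or $O(\varepsilon^{-5/2})$, depending on the framework. The ES costs $O(\varepsilon^{-2}|\ln\varepsilon|^2)$.

## Appendix A. A Scalar Inequality

**Lemma A.1.** *Let $r\in\{1,2\}$, $A>0$ and $c>0$, with $c\gamma_1>r$ if $\beta=1$. Let $\delta\ge0$ and $w_n=\gamma_n^r+\delta\gamma_n$. Suppose that $(u_n)$ is nonnegative, that $u_0\le A$, and that*
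$$u_n\le(1-c\gamma_n+A\gamma_n^2)u_{n-1}+A\gamma_nw_n,\qquad n\ge1.$$
*Then $u_n\le Cw_n$ for all $n\ge0$, where $C$ depends only on $r,A,c,\beta,\gamma_1$.*

*Proof.* For $n\ge2$,
$$\frac{w_{n-1}}{w_n}\le\Big(1-\frac1n\Big)^{-r\beta}=1+\frac{r\beta}n+O(n^{-2}),$$
and $\lim_n r\beta/(n\gamma_n)<c$. So there are $\eta>0$ and $n_0$, independent of $\delta$, such that for $n>n_0$,
$$0\le(1-c\gamma_n+A\gamma_n^2)\frac{w_{n-1}}{w_n}\le1-\eta\gamma_n.$$
For these $n$, the ratio $t_n=u_n/w_n$ satisfies
$$t_n\le(1-\eta\gamma_n)t_{n-1}+A\gamma_n\le t_{n-1}\vee\frac A\eta.$$
The terms with $n\le n_0$ are bounded, because $t_0\le A\gamma_1^{-r}$ and $t_n\le4(1+A\gamma_1^2)t_{n-1}+A\gamma_1$. ∎

From now on, we fix $c\in(0,2\lambda)$, with $c\gamma_1>2$ if $\beta=1$. Assumption 3.1(iv) makes this possible.

## Appendix B. Proof of Proposition 3.2

Let $b_h(x)=V_h'(\xi^h_\star+x)$. This function is nondecreasing and vanishes at $0$, so it has the sign of $x$. By Taylor's formula,

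$$|b_h(x)-v_hx|\le\tfrac12\Lambda_hx^2,\qquad0\le V_h(\xi^h_\star+x)-\chi^h_\star\le Cx^2.\tag{B.1}$$

Hence $|b_h(x)|\ge v_h|x|/2$ for $|x|\le v_h/\Lambda_h$. By monotonicity, for all $x\in\mathbb R$,

$$|b_h(x)|\ge\frac{v_h}2\Big(|x|\wedge\frac{v_h}{\Lambda_h}\Big)\ge\frac\lambda2\Big(|x|\wedge\frac1\theta\Big)\ge\frac\lambda{2\theta}|\tanh\theta x|.\tag{B.2}$$

We write $e_n$ for $e^h_n$.

**(i) Bias.** Take $x=\xi_\star-\xi^h_\star$ in (B.2). Assumption 3.1(ii) gives $|x|\wedge\theta^{-1}\le Ch$. So $|x|\le Ch$ for all but finitely many $h\in\mathcal H$, and for all of them after enlarging $C$. Then, by (B.1),
$$|\chi^h_\star-\chi_\star|\le Cx^2+|V_h(\xi_\star)-\chi_\star|\le Ch.$$

**(ii) Fourth moment.** Put $s=\sinh\theta x$ and $W(x)=s^4$. By (B.2) and direct differentiation,
$$W'(x)b_h(x)=4\theta s^3\cosh(\theta x)\,b_h(x)\ge2\lambda s^4,\qquad W''(x)=\theta^2(12s^2+16s^4).$$
For $|t|\le k_\alpha\gamma_n$, the addition formula gives
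$$|\sinh\theta(x+t)|\le|s|\cosh\theta t+(1+|s|)|\sinh\theta t|\le C(|s|+\gamma_n),$$
so that $W''(x+t)\le C(s^4+s^2+\gamma_n^2)$. The variable $H(\xi^h_\star+x,X_h)$ has mean $b_h(x)$ and is bounded by $k_\alpha$. Taylor's formula therefore yields
$$\begin{aligned}\mathbb E\big[W\big(x-\gamma_nH(\xi^h_\star+x,X_h)\big)\big]&\le(1-2\lambda\gamma_n)s^4+C\gamma_n^2(s^4+s^2+\gamma_n^2)\\&\le(1-c\gamma_n+C\gamma_n^2)W(x)+C\gamma_n^3.\end{aligned}$$
The second line uses Young's inequality $C\gamma_n^2s^2\le(2\lambda-c)\gamma_ns^4+C'\gamma_n^3$.

Substitute $x=e_{n-1}$, which is independent of $X_h^{(n)}$, and take expectations. By (i) and Assumption 3.1(iii), $\mathbb E[W(e_0)]\le C$. Lemma A.1 with $r=2$ and $\delta=0$ gives $\mathbb E[W(e_n)]\le C\gamma_n^2$. The claim follows from $W(x)\ge\theta^4x^4$.

**(iii) Mean.** Let $m_n=\mathbb E[e_n\,|\,\mathcal F_0]$. By (3.1),
$$m_n=(1-v_h\gamma_n)m_{n-1}-\gamma_n\mathbb E[b_h(e_{n-1})-v_he_{n-1}\,|\,\mathcal F_0].$$
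By (B.1) and (ii), the last conditional expectation has $L^2$ norm at most $C\gamma_n$. Since $|1-t|\le1-t+t^2$ and $\lambda\le v_h\le C$,
$$\|m_n\|_2\le(1-\lambda\gamma_n+C\gamma_n^2)\|m_{n-1}\|_2+C\gamma_n^2.$$
Apply Lemma A.1 with $r=1$, $\delta=0$ and $\lambda$ in place of $c$.

**(iv) ES iterate.** By (3.1), $n\chi^h_n=\sum_{k=1}^ng(\xi^h_{k-1},X_h^{(k)})$. So we must bound $\frac1n\sum_{k=1}^nU_k$, where
$$U_k=g(\xi^h_{k-1},X_h^{(k)})-g(\xi^h_\star,X_h^{(k)}).$$
As $g$ is Lipschitz, (ii) gives $\mathbb E[U_k^2]\le C\gamma_k$. By (B.1) and (ii), the variable $\mathbb E[U_k\,|\,\mathcal F_{k-1}]=V_h(\xi^h_{k-1})-\chi^h_\star$ has $L^2$ norm at most $C\gamma_k$. The martingale increments $U_k-\mathbb E[U_k\,|\,\mathcal F_{k-1}]$ are orthogonal. Therefore
$$\Big\|\sum_{k=1}^nU_k\Big\|_2\le Cn\bar\gamma_n+C\sqrt{n\bar\gamma_n}\le Cn\bar\gamma_n,$$
where the last step uses $n\bar\gamma_n\ge\gamma_1$. ∎

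## Appendix C. Proofs for Section 4.1

### C.1 Proof of Lemma 4.2

The two indicators differ only if $X_{h_{\ell-1}}$ lies between $\xi$ and $\xi-h_\ell^{1/2}G_\ell$. In framework (iii), conditioning on $G_\ell$ bounds the probability of this event by $h_\ell^{1/2}\,\mathbb E[K_\ell\cdot|G_\ell|]$.

For the other frameworks, note that $\mathbf 1_{X_h>\xi}\ne\mathbf 1_{X>\xi}$ forces $|X_h-X|\ge|X-\xi|$. By (2.1) and Chebyshev's inequality given $Y$, for any $s>0$,
$$\mathbb P(\mathbf 1_{X_h>\xi}\ne\mathbf 1_{X>\xi})\le\mathbb P(\sigma>s)+\mathbb E\Big[1\wedge\frac{hs^2}{(X-\xi)^2}\Big]\le\mathbb P(\sigma>s)+4\|f_0\|_\infty s\sqrt h.$$

In framework (i), Jensen's inequality gives $\mathbb E[\sigma^{p_*\vee2}]\le\mathbb E[|\zeta|^{p_*\vee2}]<\infty$. For $s=\varphi(h)/\sqrt h$, we get $\mathbb P(\sigma>s)\le Cs^{-p_*}=C\varphi(h)$.

In framework (ii), $\zeta$ has Gaussian tails by Chernoff's bound. By Jensen's inequality, $\mathbb E[e^{a\sigma^2}]\le\mathbb E[e^{a\zeta^2}]<\infty$ for some $a>0$. For $s=\varphi(h)/\sqrt{ah}$, we get $\mathbb P(\sigma>s)\le Ce^{-as^2}\le Ch$.

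In both cases, $\mathbb P(\mathbf 1_{X_h>\xi}\ne\mathbf 1_{X>\xi})\le C\varphi(h)$. Add these bounds for $h=h_\ell$ and $h=h_{\ell-1}$, and use $\varphi(h_{\ell-1})\le\sqrt M\,\varphi(h_\ell)$, which follows from (4.1). ∎

### C.2 Proof of Proposition 4.3

Write $e_n,b,v$ for the quantities attached to $h_\ell$, and $\tilde e_n,\tilde b,\tilde v$ for those attached to $h_{\ell-1}$. Put $\delta=\varphi(h_\ell)$ and $D_n=e_n-\tilde e_n$. Then
$$D_n=D_{n-1}-\gamma_nJ_n(e_{n-1},\tilde e_{n-1}),$$
where
$$J_n(x,y)=H(\xi_\star^{h_\ell}+x,X_{h_\ell}^{(n)})-H(\xi_\star^{h_{\ell-1}}+y,X_{h_{\ell-1}}^{(n)}).$$

For fixed $x$ and $y$, the variable $J_n(x,y)$ is bounded, is independent of $\mathcal F_{n-1}$, and has mean $b(x)-\tilde b(y)$. By Proposition 3.2(i), its two thresholds differ by at most $|x-y|+Ch_\ell$. The bound on the densities and Lemma 4.2 thus give

$$\mathbb P(J_n(x,y)\ne0)\le C(|x-y|+\delta).\tag{C.1}$$

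In particular, $|b(x)-\tilde b(x)|\le C\delta$ for all $x$. By (B.1), $|v-\tilde v|\,|x|\le C(\delta+x^2)$. Choosing $x=\sqrt\delta$, as in Landau's interpolation inequality, gives $|v-\tilde v|\le C\sqrt\delta$.

Now write $b(e_{n-1})-\tilde b(\tilde e_{n-1})=vD_{n-1}+\rho_n$. By (B.1),
$$|\rho_n|\le|v-\tilde v|\,|\tilde e_{n-1}|+C(e_{n-1}^2+\tilde e_{n-1}^2),$$
so Proposition 3.2(ii) gives $\mathbb E[\rho_n^2]\le C(\delta\gamma_n+\gamma_n^2)$.

Square the recursion for $D_n$. Using $v\ge\lambda$, then (C.1), then Young's inequality, we obtain
$$\begin{aligned}\mathbb E[D_n^2\,|\,\mathcal F_{n-1}]&\le(1-2\lambda\gamma_n)D_{n-1}^2+2\gamma_n|D_{n-1}\rho_n|+C\gamma_n^2(|D_{n-1}|+\delta)\\&\le(1-c\gamma_n)D_{n-1}^2+C\gamma_n(\rho_n^2+\gamma_n^2+\delta\gamma_n).\end{aligned}$$
Hence
$$\mathbb E[D_n^2]\le(1-c\gamma_n)\mathbb E[D_{n-1}^2]+C\gamma_n(\gamma_n^2+\delta\gamma_n),\qquad\mathbb E[D_0^2]\le C.$$
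Lemma A.1 with $r=2$ gives the claim, since its constant does not depend on $\delta$. ∎

### C.3 Proof of Theorem 4.4

**VaR.** By telescoping, $\xi^L_{\rm ML}-\xi_\star^{h_L}=\sum_{\ell=0}^L\Delta_\ell$, where $\Delta_0=e^{h_0}_{N_0}$ and $\Delta_\ell=e^{h_\ell}_{N_\ell}-e^{h_{\ell-1}}_{N_\ell}$ for $\ell\ge1$. The $\Delta_\ell$ are independent given $\mathcal F_0$, so their conditional variances add up. Thus
$$\mathbb E\Big[\Big(\sum_\ell\Delta_\ell\Big)^2\Big]\le\sum_\ell\mathbb E[\Delta_\ell^2]+\Big(\sum_\ell\big\|\mathbb E[\Delta_\ell\,|\,\mathcal F_0]\big\|_2\Big)^2.$$
We have $\mathbb E[\Delta_\ell^2]\le C(\gamma_{N_\ell}\varphi(h_\ell)+\gamma_{N_\ell}^2)$. For $\ell\ge1$, this is Proposition 4.3. For $\ell=0$, it follows from Proposition 3.2(ii), as $h_0$ is fixed. Proposition 3.2(iii) gives $\|\mathbb E[\Delta_\ell\,|\,\mathcal F_0]\|_2\le C\gamma_{N_\ell}$. Since $\sum_\ell\gamma_{N_\ell}^2\le(\sum_\ell\gamma_{N_\ell})^2$, (4.2) follows.

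**ES.** Let $Q_\ell=g(\xi_\star^{h_\ell},X_{h_\ell})-\chi_\star^{h_\ell}$ for $\ell\ge0$, and $Q_{-1}=0$. These variables are centered and square integrable. As $g$ is Lipschitz, (2.1) and Proposition 3.2(i) give $\mathbb E[(Q_\ell-Q_{\ell-1})^2]\le Ch_\ell$ for $\ell\ge1$. The same bound holds for $\ell=0$, as $h_0$ is fixed.

Proposition 3.2(iv), applied to each run, yields
$$\chi^L_{\rm ML}-\chi_\star^{h_L}=\sum_{\ell=0}^LT_\ell+R,\qquad\|R\|_2\le C\sum_{\ell=0}^L\bar\gamma_{N_\ell},$$
where $T_\ell$ is the average of $N_\ell$ i.i.d. copies of $Q_\ell-Q_{\ell-1}$. The $T_\ell$ are independent and centered, so $\mathbb E[(\sum_\ell T_\ell)^2]\le C\sum_\ell h_\ell/N_\ell$. This proves (4.3).

The bounds on the global errors follow from Proposition 3.2(i) with $h=h_L$. ∎
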